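\documentclass[11pt]{article}

\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fdis}{\mathcal{F}_\alpha}
\newcommand{\Pdis}{\mathcal{P}_\alpha}
\newcommand{\Fb}{\bar{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Note on a Short Regret Analysis of Follow-the-Perturbed-Leader\\ in Combinatorial Semi-Bandit Problems}
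\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the adversarial regret bounds for Follow-the-Perturbed-Leader (FTPL) with geometric resampling in size-invariant semi-bandit problems. \citet{chen2025note} obtained regret $O(\sqrt{m^2d^{1/\alpha}T}+\sqrt{mdT})$ for Fr\'echet perturbations and $O(\sqrt{mdT})$ for Pareto perturbations, and later work removed the extra Fr\'echet term. These proofs control the stability term through a reduction to smaller problems with equal losses. We replace the reduction by one conditioning argument, which bounds the second moment of a conditional selection probability by a multiple of its mean. The proof treats both distributions together and gives $O(\sqrt{mdT})$ regret for every shape $\alpha>1$. It recovers the theorem of Chen and Honda with its exact learning rates and constants.
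\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit problem, a learner repeatedly chooses a subset of $d$ base-arms, pays the sum of their losses, and sees the losses of the chosen base-arms only. In the size-invariant, or $m$-set, problem, the available actions are all subsets of size $m$. For adversarial losses the benchmark is regret of order $\sqrt{mdT}$ after $T$ rounds, which mirror descent attains \citep{audibert2014}.

Mirror descent solves a convex program in every round. Follow-the-Perturbed-Leader (FTPL) only adds noise to the estimated cumulative losses and takes the best $m$ base-arms. Its selection probabilities, however, are defined implicitly, and it is hard to control how they react to a new loss estimate. For $m=1$, \citet{honda2023} and \citet{lee2024} achieved this for Fr\'echet-type perturbations. \citet{chen2025note} treated general $m$ by a considerably longer argument.

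\paragraph{Contributions of This Paper}
We give a short, self-contained proof of the main theorem of \citet{chen2025note}, constants included. The contribution is the proof, since the regret rates are already known.

The main step is as follows. Suppose that base-arm $i$ has the $\sigma_i$-th smallest estimated loss, and let $p_i$ be its probability of being selected given the perturbations of all other base-arms. Symmetry gives $\E[p_i]\le m/\sigma_i$. We observe that the symmetry argument still applies after revealing which perturbed scores exceed a fixed level, provided that the score of $i$ does not. Averaging over the level gives
\[
\E[p_i^2]\le \frac{2m}{\sigma_i}\,\E[p_i].
\]
The stability term is governed by $\E[p_i^{1+1/\alpha}]/\E[p_i]$, so H\"older's inequality completes its analysis.

\subsection{Related Work}

\subsubsection{Existing Proofs of the Regret Bound}

\citet{chen2025note} expand the selection probability as a sum of integrals indexed by subsets of base-arms, and bound a ratio $J_i/\phi_i$ of two such sums. Their Lemma~3 reduces this ratio to a maximum over smaller problems with equal losses. It rests on four auxiliary lemmas and two inductions. The reduced ratios are then evaluated by Beta and Gamma integrals, separately for the two distributions. Their penalty bound uses exact moments of Pareto order statistics.

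For the Fr\'echet distribution with shape $2$, \citet{zhan2025} bound the expansion term by term and obtain regret $O(\sqrt{mT}(\sqrt{d\log d}+m^{5/6}))$. \citet{chen2026further} prove $O(\sqrt{mdT})$ for both distributions and all $\alpha>1$, and \citet{chen2026matroid} extend this to matroids. These three papers also give guarantees for stochastic losses, which we do not consider.

The closest analysis is that of \citet{chen2026matroid}, which no longer needs the explicit expansion. It keeps the reduction: their Lemma~4.3 bounds the ratio by a maximum over minors of the matroid with equalized losses. Their Lemma~4.4 then bounds it by the $(1/\alpha)$-th power of an equal-loss selection probability, which for $m$-sets is at most $(m/\sigma_i)^{1/\alpha}$. Our estimate \eqref{eq:each} has the same form, but we prove it directly at the given loss vector. We need no comparison of ratios between different problems, no induction over base-arms, and no derivative of the selection probability.

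\subsubsection{Ideas Taken from Earlier Work}

The regret decomposition is the be-the-leader argument of \citet{kalai2005}. The plan of proving a bound proportional to $\sigma_i^{-1/\alpha}$ for each arm and summing over ranks is due to \citet{honda2023} and \citet{lee2024}. Conditioning on the other arms and bounding the density by the tail is the hazard-rate method of \citet{abernethy2015}. The unconditional symmetry bound $m/\sigma_i$ underlies conditional geometric resampling \citep[Section~5]{chen2025note}, and log-concavity of the distribution function is implicit in Lemma~11 of that paper.

Three classical ideas from probability also appear. Stochastic domination that survives truncation from above is the reversed hazard rate order \citep{shaked2007}. Bounding a second moment through a mean residual life is standard in reliability theory \citep{barlow1975}. The truncation in our penalty bound is the one used for maxima by \citet{lai1976}. Everything we need from these ideas is proved below.

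\section{Problem Setup}

The action set is $\A=\{a\in\{0,1\}^d:\|a\|_1=m\}$. In round $t\in[T]=\{1,\dots,T\}$, an adversary chooses $\ell_t\in[0,1]^d$, possibly depending on earlier rounds. The learner chooses $a_t\in\A$, pays $\ip{\ell_t}{a_t}$, and observes those $\ell_{t,i}$ with $a_{t,i}=1$. The pseudo-regret is
\[
\R(T)=\E\Bigl[\sum_{t=1}^T\ip{\ell_t}{a_t-a^*}\Bigr],
\qquad
a^*\in\argmin_{a\in\A}\E\Bigl[\sum_{t=1}^T\ip{\ell_t}{a}\Bigr].
\]
It vanishes when $m=d$, so the proofs assume $1\le m<d$.

\subsection{Follow-the-Perturbed-Leader}

FTPL has a learning rate $\eta>0$ and keeps the sum $\hat L_t=\sum_{s<t}\hat\ell_s$ of its loss estimates. In round $t$ it draws a fresh vector $r_t$ with i.i.d.\ coordinates and plays
\[
a_t=\argmax_{a\in\A}\ip{a}{r_t-\eta\hat L_t}.
\]
The coordinates of $r_t$ follow the Fr\'echet distribution $\Fdis$ or the Pareto distribution $\Pdis$ with shape $\alpha>1$. Their distribution functions are
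\[
\Fdis:\ F(x)=e^{-x^{-\alpha}}\quad(x>0),
\qquad\qquad
\Pdis:\ F(x)=1-x^{-\alpha}\quad(x>1),
\]
with $F(x)=0$ elsewhere. We write $f$ for the density, set to zero where $F=0$, and $\Fb=1-F$ for the tail. Ties have probability zero. For $\lambda\in\mathbb{R}^d$ and an independent perturbation vector $r$, define
\[
\phi(\lambda)=\E_r\Bigl[\argmax_{a\in\A}\ip{a}{r-\lambda}\Bigr],
\qquad
w_t=\phi(\eta\hat L_t).
\]
Thus $w_{t,i}$ is the probability of selecting $i$ in round $t$ given the past. It is positive because the perturbations are unbounded above.

\subsection{Geometric Resampling}

Geometric resampling \citep{neu2016} reruns the selection rule of round $t$ with fresh perturbations. Let $K_{t,i}$ be the index of the first rerun that selects $i$. The loss estimate is $\hat\ell_{t,i}=a_{t,i}\ell_{t,i}K_{t,i}\ge0$, so $K_{t,i}$ has to be computed only when $a_{t,i}=1$.

Let $\E_t$ denote expectation given $\ell_t$ and all earlier rounds. Under this conditioning $K_{t,i}$ is independent of $a_t$ and geometric, with mean $1/w_{t,i}$ and second moment $(2-w_{t,i})/w_{t,i}^2$. Hence
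\begin{equation}\label{eq:moments}
\E_t[\hat\ell_{t,i}]=\ell_{t,i},
\qquad
\E_t[\hat\ell_{t,i}^{\,2}]\le\frac{2}{w_{t,i}}.
\end{equation}

\section{Regret Bounds}

This section states the regret bound and deduces the theorem of Chen and Honda from it.

\subsection{Main Results}

Define
\[
C_1=\frac{\alpha}{\alpha-1}\,m^{1-1/\alpha}d^{1/\alpha},
\qquad
C_2=\frac{2\alpha(\alpha+1)}{\alpha-1}\,m^{1/\alpha}d^{1-1/\alpha}.
\]
Substituting Lemma~\ref{lem:stability} into Lemma~\ref{lem:decomposition}, both stated below, proves the following theorem.

\begin{theorem}\label{thm:main}
Let the perturbations follow $\Fdis$ or $\Pdis$ with $\alpha>1$. For every $\eta>0$, FTPL with geometric resampling satisfies
\[
\R(T)\le \frac{C_1}{\eta}+C_2\,\eta T.
\]
In particular, $\eta=\sqrt{C_1/(C_2T)}$ gives $\R(T)\le\frac{2\alpha}{\alpha-1}\sqrt{2(\alpha+1)\,mdT}$.
\end{theorem}

The next statement is Theorem~1 of \citet{chen2025note}, with names given to its constants.

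\begin{corollary}\label{cor:source}
Let $\alpha>1$. For $\Fdis$, set
\begin{align*}
C_1'&=\Bigl(\tfrac{\alpha}{\alpha-1}m^{1-1/\alpha}+\Gamma\bigl(1-\tfrac1\alpha\bigr)\Bigr)(d+1)^{1/\alpha}+m,\\
C_2'&=2(\alpha+1)\bigl(m+\tfrac1\alpha\bigr)^{1/\alpha}\Bigl(m+\tfrac{\alpha}{\alpha-1}(d-m+1)^{1-1/\alpha}\Bigr).
\end{align*}
For $\Pdis$, set
\begin{align*}
C_1'&=\Bigl(\tfrac{\alpha}{\alpha-1}m^{1-1/\alpha}+\Gamma\bigl(1-\tfrac1\alpha\bigr)\Bigr)(d+1)^{1/\alpha},\\
C_2'&=\tfrac{4\alpha^2}{\alpha-1}\bigl(m+\tfrac1\alpha\bigr)^{1/\alpha}d^{1-1/\alpha}.
\end{align*}
Then FTPL with $\eta=\sqrt{C_1'/(C_2'T)}$ satisfies $\R(T)\le2\sqrt{C_1'C_2'T}$. For fixed $\alpha$, this is $O(\sqrt{m^2d^{1/\alpha}T}+\sqrt{mdT})$ for $\Fdis$ and $O(\sqrt{mdT})$ for $\Pdis$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to check $C_1\le C_1'$ and $C_2\le C_2'$. The first is immediate. The second follows for $\Pdis$ from $\alpha+1\le2\alpha$, and for $\Fdis$ from
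\[
\frac{\alpha}{\alpha-1}\Bigl(d^{1-1/\alpha}-(d-m+1)^{1-1/\alpha}\Bigr)=\int_{d-m+1}^{d}x^{-1/\alpha}\,dx\le m.\qedhere
\]
\end{proof}

\subsection{Regret Decomposition}

As usual, the regret splits into a stability term and a penalty term. The proof is in Section~\ref{sec:decomposition}.

\begin{lemma}\label{lem:decomposition}
For both distributions,
\[
\R(T)\le\sum_{t=1}^T\E\bigl[\ip{\hat\ell_t}{w_t-w_{t+1}}\bigr]+\frac{C_1}{\eta}.
\]
\end{lemma}

\section{Stability of Arm-selection Probability}

This section expresses $\phi_i$ through a single random threshold and states the two lemmas that control the stability term. They are proved in Section~\ref{sec:analysis}.

\subsection{General Tools for Analysis}

The whole analysis uses only the following properties of the nonnegative perturbations, which are checked in Lemma~\ref{lem:distributions}:
\begin{enumerate}
\item[(a)] $\log F$ is concave on the interval where $F>0$;
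\item[(b)] $f(x)\le\alpha\Fb(x)^{1+1/\alpha}$ for all $x\in\mathbb{R}$;
\item[(c)] $\Fb(x)\le x^{-\alpha}$ for all $x>0$.
\end{enumerate}

Fix $\lambda\in\mathbb{R}^d$. Let $\sigma_i$ be the rank of $\lambda_i$ in increasing order, with ties broken by index. Call $Y_j=r_j-\lambda_j$ the \emph{score} of base-arm $j$, and let $\tau_i$ be the $m$-th largest of the scores $Y_j$ with $j\ne i$. Almost surely, $i$ is selected exactly when $Y_i>\tau_i$. Since $Y_i$ and $\tau_i$ are independent,
\begin{equation}\label{eq:threshold}
\phi_i(\lambda)=\E[p_i],
\qquad\text{where}\quad
p_i=\sP[Y_i>\tau_i\mid\tau_i]=\Fb(\lambda_i+\tau_i).
\end{equation}

\subsection{Important Lemmas}

The first lemma is the main step of the paper. Of the three properties it uses only (a).

\begin{lemma}\label{lem:second}
For every $\lambda\in\mathbb{R}^d$ and $i\in[d]$,
\[
\E[p_i^2]\le\frac{2m}{\sigma_i}\,\E[p_i].
\]
\end{lemma}

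Together with (b), it bounds the stability term.

\begin{lemma}\label{lem:stability}
For both distributions and every $t\in[T]$,
\[
\E_t\bigl[\ip{\hat\ell_t}{w_t-w_{t+1}}\bigr]\le C_2\,\eta.
\]
\end{lemma}

\section{Proof for Regret Decomposition}\label{sec:decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
Let $\Phi(\lambda)=\E_r[\max_{a\in\A}\ip{a}{r-\lambda}]$ and $c=(d/m)^{1/\alpha}$. Every $a\in\A$ satisfies $\ip{a}{r}\le mc+\sum_{j=1}^d\max\{r_j-c,0\}$. By (c),
\[
\Phi(0)\le mc+d\int_c^\infty x^{-\alpha}\,dx=\frac{\alpha}{\alpha-1}\,mc=C_1.
\]
Using the maximizer for $\eta\hat L_{t+1}$ as a candidate in the maximum for $\eta\hat L_t$ gives
\begin{equation}\label{eq:onestep}
\eta\ip{\hat\ell_t}{w_{t+1}}\le\Phi(\eta\hat L_t)-\Phi(\eta\hat L_{t+1}).
\end{equation}
Since $r\ge0$, we also have $\Phi(\eta\hat L_{T+1})\ge-\eta\ip{\hat L_{T+1}}{a^*}$. Summing \eqref{eq:onestep} therefore yields
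\[
\sum_{t=1}^T\ip{\hat\ell_t}{w_{t+1}-a^*}\le\frac{\Phi(0)}{\eta}\le\frac{C_1}{\eta}.
\]
The lemma follows because $\R(T)=\sum_{t=1}^T\E[\ip{\hat\ell_t}{w_t-a^*}]$, by $\E_t[a_t]=w_t$ and \eqref{eq:moments}.
\end{proof}

\section{Analysis on Stability Term}\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:second}}

Relabel the base-arms so that $\lambda_1\le\dots\le\lambda_d$ and $\sigma_i=i$. We first show that, for every level $z\in\mathbb{R}$,
\begin{equation}\label{eq:level}
\sP[\tau_i<Y_i\le z]\le\frac mi\,\sP[\tau_i\le z].
\end{equation}

Let $S=\{j\in[d]:Y_j>z\}$. Condition on a value of $S$ that has positive probability and does not contain $i$. This restricts each score separately, so the scores remain independent and continuous. Moreover, every $Y_j$ with $j<i$ stochastically dominates $Y_i$ under this conditioning. For $j\in S$ this is clear, since $Y_j>z\ge Y_i$. For $j\notin S$ and $y\le z$,
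\[
\sP[Y_j\le y\mid S]=\frac{F(y+\lambda_j)}{F(z+\lambda_j)}
\le\frac{F(y+\lambda_i)}{F(z+\lambda_i)}=\sP[Y_i\le y\mid S].
\]
The inequality is trivial if $F(y+\lambda_j)=0$. Otherwise it follows from (a) and $\lambda_j\le\lambda_i$, because the increment of a concave function over an interval cannot grow when the interval moves to the right.

If $i$ is selected, then fewer than $m$ of $Y_1,\dots,Y_{i-1}$ exceed $Y_i$. By the domination, the conditional probability of this event can only increase if we replace $Y_1,\dots,Y_{i-1}$ by independent variables with the conditional law of $Y_i$. The rank of $Y_i$ among the $i$ variables is then uniform. Hence
\[
\sP[Y_i>\tau_i\mid S]\le\frac mi\qquad\text{whenever } i\notin S.
\]
The event $\mathcal{E}=\{Y_i\le z,\ \tau_i\le z\}$ equals $\{i\notin S,\ |S|<m\}$, so it is determined by $S$. Therefore
\[
\sP[\tau_i<Y_i\le z]=\sP[\{Y_i>\tau_i\}\cap\mathcal{E}]\le\frac mi\,\sP[\mathcal{E}]\le\frac mi\,\sP[\tau_i\le z],
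\]
which is \eqref{eq:level}.

Now drop the conditioning, and let $Z$ be a copy of $Y_i$ independent of all scores. Given $\tau_i$, both $Y_i$ and $Z$ exceed $\tau_i$ with probability $p_i^2$, and their two orders are equally likely. Averaging \eqref{eq:level} over $z=Z$ thus gives
\[
\frac12\,\E[p_i^2]=\sP[\tau_i<Y_i\le Z]\le\frac mi\,\sP[\tau_i\le Z]=\frac mi\,\E[p_i],
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:stability}}

Fix $\lambda\in\mathbb{R}^d$ and $v\in[0,\infty)^d$, and let $\tau_i$, $p_i$ and $\sigma_i$ be defined from $\lambda$. Replacing $\lambda$ by $\lambda+v$ can only lower the scores that compete with $i$, so $\phi_i(\lambda+v)\ge\E[\Fb(\lambda_i+\tau_i+v_i)]$. By (b) and the monotonicity of $\Fb$, every $x\in\mathbb{R}$ satisfies
\[
\Fb(x)-\Fb(x+v_i)=\int_x^{x+v_i}f(y)\,dy\le\alpha v_i\,\Fb(x)^{1+1/\alpha}.
\]
Take $x=\lambda_i+\tau_i$. Then \eqref{eq:threshold}, H\"older's inequality and Lemma~\ref{lem:second} give
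\begin{align}
\phi_i(\lambda)-\phi_i(\lambda+v)
&\le\alpha v_i\,\E\bigl[p_i^{1+1/\alpha}\bigr]
\le\alpha v_i\,\E[p_i]^{1-1/\alpha}\,\E[p_i^2]^{1/\alpha}\notag\\
&\le\alpha v_i\Bigl(\frac{2m}{\sigma_i}\Bigr)^{1/\alpha}\phi_i(\lambda)
\le(\alpha+1)\,v_i\Bigl(\frac{m}{\sigma_i}\Bigr)^{1/\alpha}\phi_i(\lambda).\label{eq:each}
\end{align}
The last step uses $2^u\le1+u$ for $u=1/\alpha\in[0,1]$.

Since \eqref{eq:each} holds for all $\lambda$ and $v\ge0$, we may apply it with $\lambda=\eta\hat L_t$ and $v=\eta\hat\ell_t$. The ranks $\sigma_i$ are then determined by the past and form a permutation of $[d]$. By \eqref{eq:moments},
\[
\E_t\bigl[\ip{\hat\ell_t}{w_t-w_{t+1}}\bigr]
\le(\alpha+1)\eta\sum_{i=1}^d\Bigl(\frac{m}{\sigma_i}\Bigr)^{1/\alpha}w_{t,i}\,\E_t[\hat\ell_{t,i}^{\,2}]
\le2(\alpha+1)\eta\,m^{1/\alpha}\sum_{k=1}^dk^{-1/\alpha}.
\]
The last sum is at most $\int_0^dx^{-1/\alpha}\,dx=\frac{\alpha}{\alpha-1}d^{1-1/\alpha}$, which gives the bound $C_2\eta$. \qed

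\begin{remark}
The same proof handles deterministic rates $\eta_1\ge\eta_2\ge\cdots>0$. The potentials $\Psi_t(L)=\E_r[\max_{a\in\A}\ip{a}{r/\eta_t-L}]$ satisfy $\Psi_t-\Psi_{t-1}\le(\eta_t^{-1}-\eta_{t-1}^{-1})\Phi(0)$, and \eqref{eq:onestep} reads $\ip{\hat\ell_t}{\phi(\eta_t\hat L_{t+1})}\le\Psi_t(\hat L_t)-\Psi_t(\hat L_{t+1})$. Summing, and applying Lemma~\ref{lem:stability} with $\eta_t$ and $\phi(\eta_t\hat L_{t+1})$ in place of $\eta$ and $w_{t+1}$, gives $\R(T)\le C_1/\eta_T+C_2\sum_{t=1}^T\eta_t$. For $\eta_t$ proportional to $(d/m)^{1/\alpha-1/2}/\sqrt t$, this is the adversarial $O(\sqrt{mdT})$ bound of \citet{chen2026further}.
\end{remark}

\section{Technical Lemma}

\begin{lemma}\label{lem:distributions}
For $\alpha>1$, both $\Pdis$ and $\Fdis$ have properties \textup{(a)}, \textup{(b)} and \textup{(c)}.
\end{lemma}

\begin{proof}
Properties (b) and (c) are trivial where $F(x)=0$, so suppose $F(x)>0$.

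For $\Pdis$, the derivative $(\log F)'(x)=\alpha/(x(x^\alpha-1))$ is decreasing, and (b) and (c) hold with equality.

For $\Fdis$, the function $\log F(x)=-x^{-\alpha}$ is concave. Put $s=x^{-\alpha}$. Then $\Fb(x)=1-e^{-s}\le s$, which is (c). Also $\Fb(x)=2e^{-s/2}\sinh(s/2)\ge se^{-s/2}$. Since $1+1/\alpha\le2$,
\[
f(x)=\alpha s^{1+1/\alpha}e^{-s}\le\alpha\bigl(se^{-s/2}\bigr)^{1+1/\alpha}\le\alpha\Fb(x)^{1+1/\alpha}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2015)]{abernethy2015}
J.~Abernethy, C.~Lee, and A.~Tewari.
Fighting bandits with a new kind of smoothness.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem[Audibert et~al.(2014)]{audibert2014}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi.
Regret in online combinatorial optimization.
\emph{Mathematics of Operations Research}, 39(1):31--45, 2014.

\bibitem[Barlow and Proschan(1975)]{barlow1975}
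R.~E. Barlow and F.~Proschan.
\emph{Statistical Theory of Reliability and Life Testing}.
Holt, Rinehart and Winston, 1975.

\bibitem[Chen and Honda(2025)]{chen2025note}
B.~Chen and J.~Honda.
Note on Follow-the-Perturbed-Leader in combinatorial semi-bandit problems.
arXiv:2506.12490, 2025.

\bibitem[Chen and Honda(2026)]{chen2026matroid}
B.~Chen and J.~Honda.
A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems.
arXiv:2611.30104, 2026.

\bibitem[Chen et~al.(2026)]{chen2026further}
B.~Chen, J.~Lee, C.~Kim, and J.~Honda.
A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem.
arXiv:2603.11764, 2026.

\bibitem[Honda et~al.(2023)]{honda2023}
J.~Honda, S.~Ito, and T.~Tsuchiya.
Follow-the-Perturbed-Leader achieves best-of-both-worlds for bandit problems.
In \emph{Algorithmic Learning Theory}, PMLR 201, 2023.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
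A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Lai and Robbins(1976)]{lai1976}
T.~L. Lai and H.~Robbins.
Maximally dependent random variables.
\emph{Proceedings of the National Academy of Sciences}, 73(2):286--288, 1976.

\bibitem[Lee et~al.(2024)]{lee2024}
J.~Lee, J.~Honda, S.~Ito, and M.-h. Oh.
Follow-the-Perturbed-Leader with Fr\'echet-type tail distributions: Optimality in adversarial bandits and best-of-both-worlds.
In \emph{Conference on Learning Theory}, PMLR 247:3375--3430, 2024.

\bibitem[Neu and Bart\'ok(2016)]{neu2016}
G.~Neu and G.~Bart\'ok.
Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits.
\emph{Journal of Machine Learning Research}, 17(154):1--21, 2016.

\bibitem[Shaked and Shanthikumar(2007)]{shaked2007}
M.~Shaked and J.~G. Shanthikumar.
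\emph{Stochastic Orders}.
Springer, 2007.

\bibitem[Zhan et~al.(2025)]{zhan2025}
J.~Zhan, Y.~Xin, C.~Sun, and Z.~Zhang.
Follow-the-Perturbed-Leader nearly achieves best-of-both-worlds for the $m$-set semi-bandit problems.
In \emph{Advances in Neural Information Processing Systems 38}, 2025. arXiv:2504.07307.

\end{thebibliography}

\end{document}
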